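# On the Delay of Line Networks with a Single Noisy Worst Link: An Entropy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to send a message over a fixed line of discrete memoryless channels when every symbol, headers included, is counted and the only feedback is a final stop signal. We assume that the worst link is unique, has a unique capacity-achieving input distribution, and has an output that every input can produce. Erasure channels and noisy binary-input channels qualify. Let $H$ be the entropy of the output of that link under this distribution, after merging outputs that give the same posterior, and let $C'$ be the smallest capacity of a later link. We show that the line attains the normal approximation of its worst link if and only if $C'\ge H$. For $n$ nats and error probability $n^{-2}$, the optimal expected delay beyond the min-cut time is $O(\log n)$ if $C'>H$ and $\Theta(\sqrt{n\log n})$ if $C'<H$. In particular, the order of the links matters. The results extend to networks with a unique min-cut that consists of such links and is not crossed backwards by any link.

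## I. Introduction

The capacity of a line of noisy channels is the capacity $C$ of its worst link. On packet erasure links, random linear network coding attains it without feedback [3], [4]. A message of $n$ nats therefore needs about $n/C$ time slots. This paper determines when the worst link also governs the next term.

Dikaliotis, Dimakis, Ho and Effros [1] wrote the expected transmission time as
$$\mathbb E T=\frac nC+D(n). \tag{1}$$
They proved that the *delay function* $D(n)$ is bounded on an erasure line with a unique worst link, and later on any erasure network with a unique min-cut [2]. Their proof treats innovative packets as customers in a tandem queue, where the order of the links is immaterial by a theorem of Weber [5]. Related delay bounds appear in [4], [6]. The queueing model does not charge for telling the destination which combinations it has received, and it is specific to erasures.

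For a single discrete memoryless channel (DMC), the term after capacity is well understood [7]–[9]. For relaying there are second-order bounds for the Gaussian degraded relay channel [10], error exponents [11], [12], and results for short messages on long erasure lines [13]. To our knowledge, it was not known when a line with a unique worst link has the second-order behavior of that link.

We show that the answer depends on an entropy. Call a DMC of positive capacity *regular* if it has a unique capacity-achieving input distribution $P$ and some output has positive probability under every input. With input $X\sim P$ and output $Y$, let $\pi_y$ be the law of $X$ given $Y=y$. Define $H$ as the entropy of the finitely valued random variable $\pi_Y$. It is the rate needed to pass on everything that the output says about the input, and it exceeds the capacity.

From now on, $D(n)$ is defined by (1) for the best scheme with error probability at most $n^{-2}$. Our main results are the following two theorems.

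**Theorem 1.** *Consider a fixed line of DMCs whose worst link is unique and regular, with capacity $C$ and entropy $H$. Let $C'$ be the smallest capacity among the later links, with $C'=\infty$ if there are none.*

*(a) If $C'>H$, then $D(n)=O(\log n)$.*

*(b) If $C'=H$, then $D(n)=o(\sqrt{n\log n})$.*

*(c) If $C'<H$, then for all large $n$*
$$c_1\sqrt{\frac{n\log n}{C'-C}}\le D(n)\le c_2\sqrt{\frac{n\log n}{C'-C}}.$$
*Here $c_2$ depends only on the worst link, and $c_1>0$ depends only on that link and on a positive lower bound for $H-C'$.*

The second theorem concerns a fixed deadline $t$ and error probability $\epsilon$. Let $tC-L(t,\epsilon)$ be the largest number of nats that can be delivered; we call $L$ the *backoff*. Let $V$ be the dispersion of the worst link, and let $z_\epsilon=\Phi^{-1}(1-\epsilon)$, where $\Phi$ is the standard normal distribution function. The worst link alone has backoff $\sqrt{tV}z_\epsilon+O(\log t)$. Following [8], define the lower dispersion of the network by
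$$\underline V=\liminf_{\epsilon\to0}\liminf_{t\to\infty}\frac{L(t,\epsilon)^2}{2t\log(1/\epsilon)},$$
and define $\overline V$ in the same way with upper limits.

**Theorem 2.** *Under the assumptions of Theorem 1, for each $\epsilon\in(0,1)$,*
$$L(t,\epsilon)=\sqrt{tV}\,z_\epsilon+o(\sqrt t)\quad\text{if and only if}\quad C'\ge H.$$
*If $C'<H$, then $\liminf_t L(t,\epsilon)/\sqrt{tV}>z_\epsilon$ and, with $c_1$ as above,*
$$V+\frac{c_1}{C'-C}\le\underline V\le\overline V\le V\,\frac{\sqrt{C'}+\sqrt C}{\sqrt{C'}-\sqrt C}.$$

For erasure links with a packet alphabet of size $q$ and worst erasure probability $p_*$, we have $H=(1-p_*)\log q+h(p_*)$, where $h$ is the binary entropy. The delay function is thus logarithmic if every later link $i$ satisfies
$$(p_*-p_i)\log q>h(p_*),$$
that is, if its spare capacity can carry the erasure pattern of the worst link. This holds for long packets, consistently with [1]. If the inequality is reversed for one later link, every scheme loses order $\sqrt{n\log n}$.

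For a binary symmetric channel, $H=\log 2$. Hence a line of noisy binary symmetric channels with a unique worst link has the dispersion of that link exactly when the link comes last.

The reason for the threshold is as follows. Below rate $H$, the relays cannot forward what they hear, so they must remove noise before the transmission ends. This requires redundancy early in the codeword. The source does not see the noise and must provide enough redundancy for a bad realization. Under a typical realization, part of it is wasted.

The closest threshold we know of is in Cover's problem on the capacity of the primitive relay channel [14], solved for Gaussian channels in [15] and for DMCs by Liu [16]. Liu's critical rate is also an entropy of merged outputs. That threshold concerns capacity, whereas here the capacity is $C$ on both sides. Our converse draws on the area theorem [17] and on the observation that good codes give no extrinsic information above capacity [18]. It also uses Maurey's sampling argument [19].

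Section II gives the model. Section III proves both theorems in an extended form for general networks, and Section IV discusses their limits. The two supporting propositions are proved in the Appendix.

## II. Model

A network is a finite directed graph with a source and a destination. Each link $e$ is a DMC $W_e$ with finite alphabets and capacity $C_e>0$. Noise is independent across links and slots. In each slot, every node sends one symbol on each outgoing link. The symbol may be any function of the node's earlier receptions, of randomness shared by all nodes, and, at the source, of the uniform message $M\in\mathcal M$. Logarithms are natural, and the network is fixed in all asymptotic statements.

In the definition of $D(n)$, we have $|\mathcal M|=\lceil e^n\rceil$. The destination decides at a stopping time $T$ of its observations, and transmission then ends. We take the infimum of $\mathbb ET-n/C$ over schemes with error probability at most $n^{-2}$. Our lower bounds therefore also cover schemes that never err. In the definition of $L(t,\epsilon)$, the destination decides at time $t$.

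A *cut* is a set of nodes containing the source but not the destination. Its capacity is the sum of $C_e$ over the links leaving it. We call a network *single-bottleneck* if:

1. exactly one cut $S_0$ has the minimum capacity $C>0$;
2. no link enters $S_0$;
3. every link in the set $\mathcal B$ of links leaving $S_0$ is regular.

A line whose worst link is unique and regular has these properties.

For a regular channel $W$, discard the outputs that never occur, and let $y_0$ be an output common to all inputs. Put
$$Q=PW,\qquad \imath(x,y)=\log\frac{W(y|x)}{Q(y)},\qquad d(x)=\sum_yW(y|x)\,\imath(x,y).$$
It is standard that $Q$ is positive and that $d(x)\le C$, with equality on the support of $P$ [20]. The dispersion is $V=\operatorname{Var}\imath(X,Y)=\sum_xP(x)\operatorname{Var}[\imath(x,Y)\mid X=x]$. We use three consequences of regularity.

- *$V>0$ and $H>C$.* If $V=0$, then $\imath(x,y_0)=C$ on the support of $P$, contradicting $\sum_xP(x)e^{\imath(x,y_0)}=1$. If $H=C$, then $\pi_Y$ is a function of $X$. It then always equals $\pi_{y_0}$, which forces $C=0$.
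- *The rows $W(\cdot|x)$ with $P(x)>0$ are linearly independent.* Otherwise $P$ could be perturbed within its support without changing $Q$ or the mutual information.
- *A product of regular channels is regular, and $C$, $V$ and $H$ add.* An optimal input must have the optimal marginals and the output law $\prod_e Q_e$, so linear independence forces it to be $\prod_eP_e$.

Henceforth $W=\prod_{e\in\mathcal B}W_e$, with input alphabet $\mathcal X$, and $P,Q,\imath,\pi_y,V,H,y_0$ refer to this product. A subscript that is a set of links refers to the product of those links.

For a cut $S\supsetneq S_0$, let $A$ be the set of links in $\mathcal B$ whose heads lie in $S$, and let $B=\mathcal B\setminus A$. Let $R$ be the set of links from $S\setminus S_0$ to the complement of $S$. The cut has capacity $C_B+C_R$, so $C_R>C_A$. Define
$$\alpha^*=\max_{S\supsetneq S_0}\,(H_A-C_R),$$
with $\alpha^*=-\infty$ if there is no such cut. On a line, $\alpha^*=H-C'$, and the maximum is attained by cutting the weakest later link.

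## III. General Single-Bottleneck Networks

**Theorem 3 (Extended version of Theorems 1 and 2).** *In a single-bottleneck network, the following hold for every $\epsilon\in(0,1)$.*

*(a) If $\alpha^*<0$, then $D(n)=O(\log n)$ and $L(t,\epsilon)=\sqrt{tV}z_\epsilon+O(\log t)$.*

*(b) If $\alpha^*=0$, then $D(n)=o(\sqrt{n\log n})$ and $L(t,\epsilon)=\sqrt{tV}z_\epsilon+o(\sqrt t)$.*

*(c) If $\alpha^*>0$, then $D(n)=O(\sqrt{n\log n})$ and $\overline V<\infty$. Moreover, take a cut with $H_A-C_R\ge\alpha>0$ and put $\Delta=C_R-C_A$. There is $c_1=c_1(W,\alpha)>0$ such that*
$$D(n)\ge c_1\sqrt{\frac{n\log n}{\Delta}}\ \text{ for large }n,\qquad \liminf_{t\to\infty}\frac{L(t,\epsilon)}{\sqrt{tV}}>z_\epsilon,\qquad \underline V\ge V+\frac{c_1}\Delta.$$

Theorems 1 and 2 follow from Theorem 3 and the explicit bound (3) below.

Since no link enters $S_0$, every network code yields a code for the single channel $W$ without feedback. For a DMC with a unique optimal input and $V>0$, the optimal backoff is $\sqrt{tV}z_\epsilon+O(\log t)$ [7], [8]. Therefore, in all cases,
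$$L(t,\epsilon)\ge\sqrt{tV}z_\epsilon-O(\log t). \tag{2}$$

### A. Proof of the upper bounds

Call a vector $(r_e)_{e\in\mathcal B}$ *routable* if $\sum_{e\in A}r_e<C_R$ for every cut $S\supsetneq S_0$. Given a horizon $t$, divide time into *frames* of $b$ slots, where $b$ is a sufficiently large multiple of $\log t$.

**Proposition 1.** *Let $(r_e)$ be routable. With a lag of $O(b)$ slots, and up to an exceptional event of probability $O(t^{-3})$, the network can perform both of the following tasks until the horizon.*

*(i) The head of each $e\in\mathcal B$ delivers $br_e$ nats per frame to the destination.*

*(ii) Pieces of the message are sent over prescribed disjoint sets of pairs (bottleneck link, frame), using random codewords whose symbols on link $e$ are i.i.d. $P_e$. Let the score of a candidate piece be the sum of $\imath_e$ between its codeword and the outputs, over the frames completed so far. The probability that a given wrong candidate ever reaches score $x$, outside the exceptional event, is at most $2e^{-x}$.*

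*Proof.* See the Appendix. ∎

**Forwarding.** Suppose that $\alpha^*<0$. Then $(H_e+\eta)$ is routable for some $\eta>0$. In each frame, the head of $e$ compresses its string of posteriors $\pi_Y$ at rate $H_e+\eta$ and sends the result on. Compression fails with probability $e^{-\Omega(b)}$. Since $e^{\imath(x,y)}=\pi_y(x)/P(x)$ on the support of $P$, the destination can compute all scores.

Send the message as one piece. Its true score is a random walk with bounded steps, of mean $C$ and variance $V$ per slot. As in [9], stop when some score reaches $n+3\log n$, or at the horizon $\lceil 2n/C\rceil$. The error probability is $O(n^{-3})$, and Wald's identity gives $\mathbb ET\le n/C+O(\log n)$.

For a deadline $t$, use the threshold $\log|\mathcal M|+\log t$. The Berry–Esseen theorem gives the bound matching (2). This proves (a).

**Decoding in phases.** This scheme works for any $\alpha^*$. Since $C_A<C_R$, the vector $(C_e/\theta)$ is routable for some $\theta<1$. Let phase $k\ge1$ be the interval $(t-\theta^{k-1}t,\,t-\theta^kt]$, of length $t_k=(1-\theta)\theta^{k-1}t$. Put $\lambda_k=\log(2^{k+3}|\mathcal B|/\epsilon)$.

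In the whole frames of phase $k$, link $e$ carries a separate piece of
$$t_kC_e-\sqrt{2t_kV_e\lambda_k}-O(\lambda_k+b)$$
nats. Pieces of nonpositive size are omitted, so there are $O(\log t)$ phases. By Bernstein's inequality and Proposition 1, a threshold test at the head of $e$ decodes the piece with error probability at most $3e^{-\lambda_k}$. These probabilities sum to at most $3\epsilon/8$.

Passing the piece on at rate $C_e/\theta$ takes at most $t_{k+1}+O(b)$ slots. All pieces therefore arrive by time $t+O(\log^2t)$. Summing the losses, with $\sqrt{\lambda_k}\le\sqrt{\log(1/\epsilon)}+O(\sqrt k)$, gives
$$L(t,\epsilon)\le\sqrt{2t\log\frac1\epsilon\cdot\frac{1+\sqrt\theta}{1-\sqrt\theta}}\;\sum_{e\in\mathcal B}\sqrt{V_e}+O(\sqrt t), \tag{3}$$
uniformly for $t^{-5/2}\le\epsilon<1$.

This proves $\overline V<\infty$, and the choice $\epsilon=n^{-2}$ gives $D(n)=O(\sqrt{n\log n})$. On a line, every $\theta\in(C/C',1)$ is allowed. This gives the upper bounds in Theorems 1(c) and 2, since $(\sqrt{C'}+\sqrt C)/(\sqrt{C'}-\sqrt C)\le4H/(C'-C)$ when $C'<H$.

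**The boundary.** Suppose that $\alpha^*=0$. Give a small fraction $\phi$ of the slots of each frame to the second scheme, and the rest to the first. The required rates $(1-\phi)(H_e+\eta)+\phi C_e/\theta$ are routable for small $\eta$. At error probability $\epsilon'$, the second scheme now loses $O(\sqrt{\phi t\log(2/\epsilon')})+o(\sqrt t)$ nats, with an implied constant independent of $\phi$.

For a fixed deadline, allow the two schemes error probabilities $\epsilon-\phi$ and $\epsilon'=\phi$. Then
$$\limsup_t \frac{L(t,\epsilon)}{\sqrt t}\le\sqrt{(1-\phi)V}\,z_{\epsilon-\phi}+O\big(\sqrt{\phi\log(2/\phi)}\big).$$

For the delay function, run the second scheme with deadline $n/C$ and $\epsilon'=n^{-2}/2$, and let the first carry the remaining nats. By Hoeffding's inequality, the later of the two finishing times has mean at most $n/C+O(\sqrt{\phi n\log n})+O(\sqrt n)$. Letting $\phi\to0$ proves (b).

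### B. The cost of not forwarding

Fix a cut $S$ and numbers $\alpha,\Delta$ as in Theorem 3(c). Let the nodes continue as if the stop signal never came. This changes neither $T$ nor the decision.

Represent the noise of each link by independent random maps from inputs to outputs. Fix the shared randomness and the noise of all links outside $\mathcal B\cup R$. We call the result a *reduced code*. It has three properties.

- The input of $W$ in slot $j$ is a function $X_j=x_j(M)$. We write its output as $Y_j=(Y_{A,j},Y_{B,j})$.
- The input of $W_R$ in slot $j$ is a function of $(Y^{j-1},Z^{j-1})$, where $Z_j$ is the output of $W_R$.
- The observations of the destination up to slot $j$ are a function of $U^j=(Y_B^j,Z^j)$.

Let $\beta>0$ and $\gamma\in(0,1/2)$ be the constants defined in (8). They depend only on $W$ and $\alpha$. For block length $t$, put
$$N=\lceil\beta/\Delta\rceil,\qquad w=\lfloor t/(2N)\rfloor,\qquad s^*=t-\lfloor\gamma t\rfloor.$$
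The *windows* are the $N$ consecutive intervals of length $w$ of which the last ends at $s^*$. Together with the initial and final parts, they divide $[1,t]$ into $N+2$ intervals of length $\Theta(t)$.

Call a sequence of reduced codes *balanced* if $\log|\mathcal M|=tC+o(t)$ and the type of $X$ on each of these intervals tends to $P$ in probability.

Let $W_t\to W$ be channels with the same zero entries as $W$. Write $p$ for the law of the outputs when the codeword is sent through $W_t$, and write $Q$ also for its product laws. Define
$$G=\log\frac{p(Y^{s^*})}{Q(Y^{s^*})}.$$
This quantity measures the capacity wasted up to time $s^*$. Since $\mathbb Ee^{-G}\le1$,
$$\mathbb P(G\le-x)\le e^{-x}. \tag{4}$$

For a window $J=(s-w,s]$ and an integer $k\ge0$, define *experiment $(J,k)$* as follows. The bottleneck channel is $W_t$ up to slot $s$ and $W$ afterwards. An independent, uniformly random set $F\subset J$ of size $2k$ is drawn. In each slot $j\in F$, the network is given $y_0$ in place of $Y_j$.

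**Proposition 2.** *For each $\rho>0$ there is $c=c(W,\alpha,\rho)>0$ with the following property. Take a balanced sequence of codes and integers $K\to\infty$ with $K=o(t)$. Suppose that decoding is correct with probability at least $\rho$ in every experiment $(J,k)$ with $k<K$. Then, for all large $t$,*
$$\mathbb P(G\ge cNK)\ge c.$$

*Proof.* See the Appendix. ∎

We apply Proposition 2 three times. In each case Lemma 3 of the Appendix verifies its hypothesis. Throughout, $\omega=\frac12\min_xW(y_0|x)$.

### C. Proof of the lower bound on the delay function

Averaging over the variables that were fixed gives a reduced code whose error probability $P_{\rm err}$ satisfies
$$\mathbb ET+n^2P_{\rm err}\le n/C+D(n)+2.$$
We already know that $D(n)=O(\sqrt{n\log n})$, so $P_{\rm err}=O(1/n)$. Lemma 1 with reference law $Q$, together with Hoeffding's inequality, gives
$$\mathbb P(T\le n/C-x)\le O(1/n)+2e^{-\Omega(x^2/n)},\qquad 0\le x\le n/C. \tag{5}$$
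Thus $\mathbb E(n/C-T)^+=O(\sqrt n)$, and so $\mathbb E(T-n/C)^+=O(\sqrt{n\log n})$.

Truncate the code at $t=\lceil n/C+n^{3/4}\rceil$. By Markov's inequality, the resulting block code has error probability at most $n^{-1/5}$ for large $n$. By Lemma 2, these codes are balanced.

Take $W_t=W$ and $K=\lfloor\sqrt{\omega w\log n/40}\rfloor$. By Lemma 3, every experiment has error probability at most $(n^{-1/5}n^{1/10})^{1/2}$, which tends to zero. Proposition 2 with $\rho=1/2$ and (4) now give $\mathbb EG\ge c^2NK-1$. Hence
$$I(M;Y^{s^*},Z^{s^*})=I(M;Y^{s^*})=\sum_{j\le s^*}\mathbb E\,d(X_j)-\mathbb EG\le s^*C-c^2NK+1.$$

For $j>s^*$, the event $\{T\ge j\}$ is determined by $(Y^{j-1},Z^{j-1})$. Given these variables, $Z_j$ is independent of $(M,Y_j)$, and $Y_j$ carries at most $C$ nats about $M$. Apply the chain rule and Fano's inequality to the outputs up to time $\max(T,s^*)$:
$$n-O(1)\le s^*C-c^2NK+C\,\mathbb E(T-s^*)^+.$$
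Since $s^*\le n/C-\Omega(n)$, inequality (5) gives $\mathbb E(s^*-T)^+=O(1)$. Therefore $C\,\mathbb ET\ge n+c^2NK-O(1)$. Finally,
$$NK\sim\sqrt{\frac{\omega Nn\log n}{80\,C}}\qquad\text{and}\qquad N\ge\frac\beta\Delta.$$
This is the first lower bound in Theorem 3(c).

### D. Proof of the lower bounds on the backoff

Fix $\epsilon$ and let $z=\liminf_tL(t,\epsilon)/\sqrt{tV}$. It is finite by (2) and (3). Along a subsequence there are reduced codes with error probability at most $\epsilon$ and
$$\log|\mathcal M|=tC-z\sqrt{tV}+o(\sqrt t). \tag{6}$$

By Lemma 2, we may keep only messages whose types on all $N+2$ intervals are within $o(1)$ of $P$. At least a fraction $1-\epsilon-o(1)$ of the messages remains, and their average error probability is at most $\epsilon+o(1)$. Decisions for discarded messages are reassigned arbitrarily. The new codes are balanced and still satisfy (6).

Put
$$\Lambda_s=\frac1{\sqrt{tV}}\sum_{j\le s}\big(\imath(X_j,Y_j)-d(X_j)\big).$$
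Given $M$, the increments of $\Lambda$ over the $N+2$ intervals are independent. Uniformly in $M$, they are asymptotically centered normal, with variances equal to the relative lengths of the intervals.

**Every $\epsilon$.** Take $W_t=W$ and $K=\lfloor\kappa\sqrt w\rfloor$. If $\kappa>0$ is small enough, Lemma 3 shows that every experiment succeeds with probability at least $(1-\epsilon)/2$. By Proposition 2, there is $a>0$ with $\mathbb P(G\ge a\sqrt{tV})\ge a$ for large $t$.

Apply Lemma 1 with the reference law that equals $p$ on the first $s^*$ slots and is i.i.d. $Q$ afterwards. Outside an event of probability $1/t$, correct decoding implies
$$\Lambda_t\ge-z+G/\sqrt{tV}-o(1).$$
Using (4), we obtain
$$\epsilon\ge\Phi(-z)+\mathbb P\big(-z\le\Lambda_t<-z+a,\ G\ge a\sqrt{tV}\big)-o(1). \tag{7}$$

Choose a constant $a'$ with $\mathbb P(|\Lambda_{s^*}|>a')\le a/2$. The event $\{G\ge a\sqrt{tV},\ |\Lambda_{s^*}|\le a'\}$ has probability at least $a/2$ and is determined by $(M,Y^{s^*})$. Given these variables, $\Lambda_t-\Lambda_{s^*}$ is uniformly asymptotically normal with variance $\gamma$. The last probability in (7) is therefore bounded away from zero. Thus $\epsilon>\Phi(-z)$, which means that $z>z_\epsilon$.

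**Small $\epsilon$.** Let $c$ be the constant of Proposition 2 for $\rho=1/2$. Choose $u_0>0$ with $\Phi(-u_0)\le c/4$, and take $\epsilon$ so small that $u=z_\epsilon-u_0>0$. Define
$$W_t(y|x)\propto W(y|x)\exp\big(-u\,\imath(x,y)/\sqrt{tV}\big).$$

Let $s$ be $t$ or the end of a window, and let $\tau=\lim s/t$. Replacing $W$ by $W_t$ in the first $s$ slots has log-likelihood ratio $-u\Lambda_s-u^2\tau/2+o(1)$. After this change, $\Lambda_s$ is asymptotically normal with mean $-u\tau$ and variance $\tau$. By the Neyman–Pearson lemma, the error probability becomes at most $\Phi(u\sqrt\tau-z_\epsilon)+o(1)$.

For a window, $\tau\le1-\gamma$. For large $t$ this error probability is then at most $\exp(-\gamma^2z_\epsilon^2/8)$. Take
$$K=\lfloor\gamma z_\epsilon\sqrt{\omega w}/8\rfloor.$$
By Lemma 3, every experiment has error probability at most $\exp(-\gamma^2z_\epsilon^2/32)$, which is below $1/2$ for small $\epsilon$. So Proposition 2 applies.

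Now use $W_t$ in all $t$ slots. The event $G\ge cNK$ has probability at least $c$. A decoding error and the event $\Lambda_t>-u+u_0$ each have probability at most $c/4+o(1)$. The log-likelihood ratio exceeds $\log t$ with probability $o(1)$. Apply Lemma 1 to $W_t$, with the reference law built from $p$ as before. Since the failure probabilities sum to less than $c$, we get
$$\log|\mathcal M|\le tC-(u-u_0)\sqrt{tV}-cNK+2\log t.$$
Comparison with (6) gives
$$z\ge z_\epsilon\Big(1+c\gamma\sqrt{\frac{\omega N}{128V}}\Big)-2u_0.$$
The constants here do not depend on $\epsilon$, and $z_\epsilon^2\sim2\log(1/\epsilon)$. Hence $\underline V\ge V+c^2\gamma^2\omega\beta/(128\Delta)$. This completes the proof of Theorem 3. ∎

## IV. Discussion and Conclusions

In a single-bottleneck network, the links before the min-cut need only exceed its capacity. The links after it must carry its output entropy, or the network is worse than its min-cut at second order. A noisy link can be replaced by a bit pipe of equal capacity without changing network capacity [21]. Our results show that, at second order, a noisy bottleneck places a load of $H$ on the rest of the network.

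We have not determined the exact dispersion below the threshold, or the exact order of $D(n)$ at it. For lines, Theorem 2 shows that the dispersion is of order $1/(C'-C)$ as $C'\downarrow C$.

Regularity cannot simply be dropped. Additive noise uniform on $\{0,1\}$ in $\mathbb Z_3$ has $H>C$, no common output, and $V=0$. On this link, decoding in phases loses only $O(\log^2t)$. The absence of links entering $S_0$ is also essential to our proof, since such links can provide feedback. Networks with these links, and channels with continuous alphabets, are not covered.

## Appendix

*Proof of Proposition 1.* By the max-flow min-cut theorem, a routable vector can be carried from the heads of $\mathcal B$ to the destination, with every link used strictly below capacity.

Every cut $S\subsetneq S_0$ has capacity greater than $C$. So the capacity from $S$ to $S_0\setminus S$ exceeds the sum of $C_e$ over the bottleneck links with tails outside $S$. Hence, for small $\eta>0$, the source can send rates $C_e+2\eta$ to all the tails at once, again strictly below link capacities.

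Decompose these flows into paths, and use a block code of length $b$ on each link outside $\mathcal B$. Each code has maximal error probability $e^{-\Omega(b)}$ [20], and each hop adds one frame of lag. This gives (i), and we may treat the flows as noiseless.

For each pair (link $e$, frame), draw a list of $\lceil e^{b(C_e+\eta)}\rceil$ words of length $b$ with i.i.d. $P_e$ symbols. Give each candidate piece an independent uniform index into the list. The source sends the true index to the tail of $e$, which transmits the indexed word.

Add to the exceptional event the event that the true score of some pair exceeds $b(C_e+\eta/2)$. Condition on the true indices, the true words and the outputs, outside this event. A wrong candidate either shares the true index or has an independent word. Its factors $e^{\text{score}}$ for different pairs are therefore independent, each with mean at most $1+e^{-b\eta/2}\le1+t^{-2}$. There are $O(t)$ pairs, so the maximal inequality for nonnegative supermartingales gives (ii). ∎

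*Proof of Proposition 2.* Let $\Pi$ be the set of posteriors $\pi_y$, and let $\delta$ be the least $\ell_1$ distance between two of its elements. Choose $\eta>0$ so that Hamming balls of radius $2\eta w$ in $\Pi^w$ have at most $e^{\alpha w/8}$ points for all $w$. Put
$$\Gamma_0=\frac{\eta\delta}8,\qquad r=\Big\lceil\frac{|\mathcal X|}{\Gamma_0^2}\Big\rceil,\qquad\beta=\frac\alpha{24r},\qquad\gamma=\frac\beta{2(\beta+H)}. \tag{8}$$
We have $\Delta<H$ and $(N-1)\Delta\le\beta$, and so $\gamma\Delta\le\beta/(2N)$. Every window $J=(s-w,s]$ therefore satisfies
$$(t-s)\Delta\le\beta(2w+1). \tag{9}$$

Let $G_J=\log[p(Y_J|Y^{s-w})/Q(Y_J)]$. Then $\mathbb Ee^{-(G-G_J)}\le1$. If $\mathbb P(G_J>\alpha w/4)\ge\rho/8$ for some window, then $\mathbb P(G\ge\alpha w/8)\ge\rho/9$ for large $t$. This implies the claim, because $K=o(t)$. We may thus assume that
$$\mathbb P(G_J>\alpha w/4)<\rho/8\quad\text{for every window }J. \tag{10}$$

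Steps 1–3 concern one experiment $(J,k)$, and all error terms are uniform in $J$ and $k<K$. We keep the name $Y_j$ for the output before replacement, and write $O=[1,s]\setminus F$.

*Step 1: the destination is not far behind the relay.* Let $\mu$ be the conditional law of $M$ given $(F,Y_O)$. Let $\sigma(m)$ be the probability that the decoder outputs $m$ when the observed $U^s$ is continued by i.i.d. symbols of law $Q_B\times Q_R$. Here $Q_R$ is the capacity-achieving output law of $W_R$. Note that $\sigma$ is a function of $U^s$.

By Bayes' rule,
$$\mu(M)=\frac{\prod_{j\in O}W_t(Y_j|X_j)}{|\mathcal M|\,p(Y_O)}.$$
Except with probability $1/t$, we have $p(Y_O)\ge Q(Y_O)/t$. Given $(M,F)$, the terms $\log[W_t(Y_j|X_j)/Q(Y_j)]$ are independent and bounded, with means at most $C+o(1)$. Hence, with probability $1-o(1)$,
$$\mu(M)\le e^{-(t-s)C+o(t)}.$$

Next compare the experiment with one in which the links in $B\cup R$ produce i.i.d. outputs of law $Q_B\times Q_R$ after slot $s$. There, the probability of correct decoding given $(M,U^s)$ is $\sigma(M)$. The log-likelihood ratio of the actual experiment to this one has bounded increments, with conditional means at most $C_B+C_R=C+\Delta$. By Azuma's inequality, it is at most $(t-s)(C+\Delta)+t^{2/3}$ with probability $1-o(1)$. Changing measure shows that, outside an event of probability $o(1)$, correct decoding implies
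$$\sigma(M)\ge e^{-(t-s)(C+\Delta)-2t^{2/3}}.$$

Define
$$\mathcal L=\{m:\mu(m)\le e^{3\beta w}\sigma(m)\}.$$
The two bounds and (9) give $\mathbb P(M\in\mathcal L)\ge\rho-o(1)$. Given $(F,Y_O)$, the sequence $U^s$ is independent of $M$. So this probability equals $\mathbb E\mu(\mathcal L)$, and
$$\mathbb P\big(\mu(\mathcal L)\ge\rho/2\big)\ge\rho/2-o(1). \tag{11}$$

*Step 2: the posterior differs from the symbol-by-symbol posterior.* Let $\nu=\mu(\cdot\mid\mathcal L)$, and let $\nu_j$ be the law of $x_j(m)$ for $m\sim\nu$. Put
$$\Gamma=\frac1{|J\setminus F|}\sum_{j\in J\setminus F}\|\nu_j-\pi_{Y_j}\|_1,$$
with $\Gamma=0$ if $\mu(\mathcal L)=0$. We show that the event $\mathcal E=\{\mu(\mathcal L)\ge\rho/2,\ \Gamma\le\Gamma_0\}$ is unlikely. The reason is that on $\mathcal E$ the string $(\pi_{Y_j})_{j\in J}$ can be guessed too well from $U^s$.

To guess, draw $m_1,\dots,m_r$ independently from $\sigma$. For each $j\in J$, round the empirical law of $x_j(m_1),\dots,x_j(m_r)$ to a nearest element of $\Pi$. Output a uniform point of the Hamming ball of radius $2\eta w$ about the resulting string.

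Fix an outcome in $\mathcal E$, and suppose first that the samples come from $\nu$. Each empirical law is then at expected $\ell_1$ distance at most $\sqrt{|\mathcal X|/r}\le\Gamma_0$ from $\nu_j$. A rounding error requires distance at least $\delta/2$ from $\pi_{Y_j}$. The expected number of errors in $J\setminus F$ is thus at most $4\Gamma_0w/\delta=\eta w/2$. Since $|F|\le\eta w$ for large $t$, the ball contains the true string with probability at least $1/2$.

On $\mathcal E$ we have $\sigma\ge(\rho/2)e^{-3\beta w}\nu$. For every outcome in $\mathcal E$, the actual guess is therefore right with probability at least
$$\tfrac12(\rho/2)^re^{-3r\beta w}e^{-\alpha w/8}=\tfrac12(\rho/2)^re^{-\alpha w/4}. \tag{12}$$

For an upper bound, let $\bar Q_A(y)$ be the $Q_A$-probability of the set of outputs of $W_A$ that have the same posterior as $y_A$. Let $\imath_{R,j}$ be the information density of $W_R$ relative to $Q_R$ in slot $j$. Let $\mathcal G$ be the event that
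$$G_J\le\frac{\alpha w}4,\qquad\sum_{j\in J}\imath_{R,j}\le wC_R+\frac{\alpha w}8,\qquad\prod_{j\in J}\bar Q_A(Y_j)\le e^{-wH_A+\alpha w/8}.$$
Then $\mathbb P(\mathcal G^c)\le\rho/8+o(1)$. The three conditions are handled, in order, by (10), by Azuma's inequality, and by the convergence of the type of $Y_J$ to $Q$.

Change the law of $(F,Y^s,Z^s)$ by making $Y_J$ and $Z_J$ i.i.d. with laws $Q$ and $Q_R$, independent of each other and of the remaining variables. On $\mathcal G$, the ratio of the old law to the new one is at most $e^{wC_R+3\alpha w/8}$.

Under the new law, $Y_{A,J}$ is independent of $U^s$, and hence of the guess. A right guess specifies the posteriors of $Y_{A,J}$, since they are marginals of the $\pi_{Y_j}$. By the third condition in $\mathcal G$,
$$\mathbb P(\text{right guess},\ \mathcal G)\le e^{wC_R+3\alpha w/8}\,e^{-wH_A+\alpha w/8}\le e^{-\alpha w/2}.$$

Together with (12), this gives $\mathbb P(\mathcal E\cap\mathcal G)\to0$. By (11), the event $\{\mu(\mathcal L)\ge\rho/2,\ \Gamma>\Gamma_0\}$ has probability at least $\rho/4$ for large $t$. Therefore
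$$\mathbb E\big[\mu(\mathcal L)\Gamma^2\big]\ge\rho^2\Gamma_0^2/8. \tag{13}$$

*Step 3: a pair of outputs is partly predictable from the others.* Let $\mathbf 1_x$ be the point mass at $x$, and put $\zeta_j(m)=\mathbf 1_{x_j(m)}-\pi_{Y_j}$. Choose sign vectors $v_j\in\{\pm1\}^{\mathcal X}$ with $\langle v_j,\nu_j-\pi_{Y_j}\rangle=\|\nu_j-\pi_{Y_j}\|_1$. Write $w'=|J\setminus F|$. Jensen's inequality and $\mu(\mathcal L)\nu\le\mu$ give
$$\mu(\mathcal L)\Gamma^2\le\mathbb E_\mu\Big(\frac1{w'}\sum_{j\in J\setminus F}\langle v_j,\zeta_j\rangle\Big)^2\le\frac1{w'^2}\sum_{i,j\in J\setminus F}\big\|\mathbb E_\mu\,\zeta_i\otimes\zeta_j\big\|_1. \tag{14}$$
The diagonal terms contribute at most $4/w'$.

Let $(i,j)$ be a uniform pair of distinct slots in $J\setminus F$. Let $\xi$ be the conditional law of $(X_i,X_j)$ given $F,i,j$ and $Y_{O\setminus\{i,j\}}$. Summing over the values of $(Y_i,Y_j)$ gives
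$$\mathbb E\big\|\mathbb E_\mu\,\zeta_i\otimes\zeta_j\big\|_1=\mathbb E\sum_{y,y'}\Big\|\sum_{x,x'}\xi(x,x')W_t(y|x)W_t(y'|x')\,(\mathbf 1_x-\pi_y)\otimes(\mathbf 1_{x'}-\pi_{y'})\Big\|_1.$$
Since $\sum_xP(x)W(y|x)(\mathbf 1_x-\pi_y)=0$, the right side is at most $4\,\mathbb E\|\xi-P\otimes P\|_1+o(1)$.

The rows of $W^{\otimes2}$ on $(\operatorname{supp}P)^2$ are linearly independent. Hence there is a constant $\kappa_W$ such that
$$\|\xi-P\otimes P\|_1\le\kappa_W\Big(\|\xi W^{\otimes2}-Q\otimes Q\|_1+1-\xi\big((\operatorname{supp}P)^2\big)\Big).$$
The mass of $\xi$ outside $(\operatorname{supp}P)^2$ has mean $o(1)$, because the codes are balanced and $i$ and $j$ are each uniform in $J$. Combining these bounds with (13) and (14), for large $t$ we get
$$\mathbb E\big\|\xi W_t^{\otimes2}-Q\otimes Q\big\|_1\ge c_0:=\frac{\rho^2\Gamma_0^2}{64\kappa_W}. \tag{15}$$
This inequality involves only $F,i,j$ and the law of $(M,Y^s)$, which is the same for all $k$.

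*Step 4: adding up the predictions.* Reveal $Y^{s^*}$ as follows. First reveal the slots before the windows. Then take the windows in time order, each in an independent uniformly random order, and reveal the last $2K$ slots of each window in pairs.

Consider a pair that is followed by $2k$ further slots of its window. Those slots form a uniform set $F$. So the conditional law of the pair, given everything revealed earlier, is $\xi W_t^{\otimes2}$ as in (15).

For each of the $NK$ pairs, put $g=\frac18\|\xi W_t^{\otimes2}-Q\otimes Q\|_1^2$, and let $\Sigma$ be the sum of these numbers. Then $0\le\Sigma\le NK/2$ and $\mathbb E\Sigma\ge NKc_0^2/8$. Consequently,
$$\mathbb P\big(\Sigma\ge NKc_0^2/16\big)\ge c_0^2/8.$$

By the chain rule, $e^{-G/2}$ is the product over the revealing steps of $\sqrt{Q(\text{new})/p(\text{new}\mid\text{earlier})}$. Any two laws $f,f'$ satisfy $\sum\sqrt{ff'}\le\exp(-\|f-f'\|_1^2/8)$. Each factor therefore has conditional mean at most $1$, and at most $e^{-g}$ at a pair. Each $g$ is known before its pair is revealed, so $\mathbb Ee^{\Sigma-G/2}\le1$.

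It follows that $\Sigma-G/2\le NKc_0^2/32$ with probability $1-o(1)$. Hence $G\ge NKc_0^2/16$ with probability at least $c_0^2/8-o(1)$. The proposition holds with $c=\min(c_0^2/16,\rho/9)$. ∎

The first of the three remaining lemmas is the standard information-spectrum converse; see [8], [22].

**Lemma 1.** *Send a codeword $X^t=x(M)$ through a memoryless channel $W'$, and decode by any randomized function of $Y^t$. For every law $\widetilde Q$ on output strings and every $\lambda\ge0$,*
$$\mathbb P\Big(\text{correct decoding},\ \log\frac{W'(Y^t|X^t)}{\widetilde Q(Y^t)}\le\log|\mathcal M|-\lambda\Big)\le e^{-\lambda}.$$

*Proof.* On this event, $W'(y^t|x(m))/|\mathcal M|\le e^{-\lambda}\widetilde Q(y^t)$. Multiply by the probability of deciding $m$ from $y^t$, and sum over $m$ and $y^t$. ∎

**Lemma 2.** *Take reduced codes with $\log|\mathcal M|=tC+o(t)$, and intervals $J\subset[1,t]$ of length $\Theta(t)$. For each $\eta>0$, the probability that decoding is correct and the type of $X_J$ is at $\ell_1$ distance at least $\eta$ from $P$ tends to zero.*

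*Proof.* For each type $P'$ on $J$, consider the product law with marginal $P'W$ on $J$ and $Q$ elsewhere. Let $\widetilde Q$ be the average of these polynomially many laws.

For a codeword of type $P'$ on $J$, the log-likelihood ratio in Lemma 1 is at most $O(\log t)$ plus a sum of $t$ independent terms of size $O(\log t)$. This sum has mean at most $|J|\,I(P',W)+(t-|J|)C$. If $\|P'-P\|_1\ge\eta$, the mean is at most $tC-\Omega(t)$, because $P$ is the unique maximizer. Chebyshev's inequality and Lemma 1 finish the proof. ∎

**Lemma 3.** *Suppose that $W_t(y_0|x)\ge\omega$ for all $x$, and that experiment $(J,0)$ has error probability $\epsilon_0$. Put $\chi=\exp(4k^2/(\omega w))$. Then experiment $(J,k)$ has error probability at most*
$$\min\big\{\sqrt{\epsilon_0\chi},\ \epsilon_0+\sqrt{\chi-1}\big\}.$$

*Proof.* Given the codeword, the replacement changes the law of the string handed to the network by the density
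$$f(y)=\mathbb E_F\prod_{j\in F}\frac{\mathbf 1\{y_j=y_0\}}{W_t(y_0|x_j)}.$$
Let $F'$ be an independent copy of $F$. A fixed set $I$ lies in $F'$ with probability at most $(2k/w)^{|I|}$. Thus
$$\mathbb Ef^2\le\mathbb E\,\omega^{-|F\cap F'|}=\mathbb E\sum_{I\subset F\cap F'}(\omega^{-1}-1)^{|I|}\le\Big(1+\frac{2k}{\omega w}\Big)^{2k}\le\chi.$$
The two bounds follow from the Cauchy–Schwarz inequality, applied to $f$ and to $f-1$. ∎
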